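\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\sign}{sign}

\title{\LARGE \bf
Exact speed limits of RMSProp-type algorithms\\ for Extremum Seeking with a moving optimum
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper determines which moving minimizers can be followed by continuous-time RMSProp and by two modifications recently proposed for Lie bracket extremum seeking. For a translating strongly convex cost in any dimension, we give necessary and sufficient conditions for tracking with an error of order $\sqrt\epsilon$, where $\epsilon$ is the regularization parameter. The conditions do not depend on the shape of the cost. Classical RMSProp tracks locally if and only if, in each coordinate, the mean of the squared velocity of the minimizer is less than the squared learning rate. If the gradient is filtered before it is squared, the square of the mean velocity takes its place, and tracking is global. That algorithm therefore follows bounded motions of any speed, with asymptotically zero error when $\epsilon=0$. The criterion for the remaining algorithm is given by a scalar cubic filter. We also transfer the error bounds to extremum seeking systems.
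\end{abstract}

\section{INTRODUCTION}

RMSProp~\cite{TH12} divides each component of the gradient by a running estimate of its size. A continuous-time model is given in~\cite{MWE22}, and global stability of the iteration is studied in~\cite{DHSE26}. The method entered extremum seeking control (ESC) in~\cite{MA24}. Grushkovskaya and Ebenbauer~\cite{GE26} then realized it within the Lie bracket framework of~\cite{DSEJ13}. Since their construction needs second-order brackets, they also proposed two modifications that filter the gradient before squaring it. They observed that interchanging the two operations gives approximately the same scaling in the quasi-steady state, and left a closer comparison open.

In many ESC applications the optimum moves. Lie bracket schemes with constant gains then reach a neighborhood of the optimum~\cite{GDEZ17,LEM22}. The error can be removed by gains and frequencies that grow according to a prescribed schedule~\cite{YDK24}, and increasing a gain by feedback is a classical tool of adaptive tracking~\cite{IR94}. For smooth gradient-feedback algorithms, exact tracking requires an internal model of the motion~\cite{BVS24}. For adaptive gradient methods, the closest results known to us are~\cite{SSHW26,XL24}. The first gives upper bounds on the tracking error of stochastic Adam under a monotonicity condition on the preconditioned gradient. These bounds contain negative powers of $\epsilon$. The second bounds the average update of Adam through the logarithm of the filter state, an idea that also underlies our lower bound for RMSProp. Neither work characterizes the motions that can be tracked.

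Here we ask how fast the optimum may move before each of the three algorithms in~\cite{GE26} loses it. One might expect a bound on the peak speed, as for sign descent. It turns out that each algorithm limits a different average of the velocity.

Our results are the following. First, classical RMSProp has three regimes. It tracks locally when the root-mean-square speed is below the learning rate. When this speed exceeds the learning rate but the mean velocity stays below it, the error is bounded and has a positive floor independent of $\epsilon$. When the mean velocity reaches the learning rate, the error is unbounded. We also give conditions for global tracking and show that they cannot be dropped. Second, we obtain an exact criterion for the modification with an additional state, which can track some motions of arbitrarily large mean velocity. Third, for the modification that interchanges filtering and squaring, the middle regime disappears: it tracks globally whenever the error can remain bounded at all. Finally, we transfer the bounds to ESC systems.

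Section~\ref{sec_alg} formulates the problem and settles when the error is bounded. Section~\ref{sec_main} contains the tracking criteria and their consequences for ESC. Examples and conclusions follow in Sections~\ref{sec_ex} and~\ref{sec_con}. The Appendix contains the proofs of all theorems.

\emph{Notations:} $\|\cdot\|$ -- the Euclidean norm;\\
for a bounded continuous function $f$ on a half-line,
$$
\langle f\rangle:=\limsup_{T\to\infty}\ \sup_s\frac1T\int_s^{s+T}f(\tau)\,d\tau .
$$
This is the usual mean if $f$ is periodic, and it does not depend on any finite initial segment of $f$. For every $\lambda>\langle f\rangle$ there is a $b\ge0$ such that
\begin{equation}\label{burst}
\int_s^t f\,d\tau\le\lambda(t-s)+b\quad\text{for all }s\le t .
\end{equation}
Subdividing long intervals shows that, for each fixed $T>0$,
\begin{equation}\label{late}
\limsup_{s\to\infty}\frac1T\int_s^{s+T}f\,d\tau\ge\langle f\rangle .
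\end{equation}

\section{RMSProp-like algorithms with a moving optimum}\label{sec_alg}

We consider the cost $J(x-\theta(t))$, $x\in\mathbb R^n$, where both $J$ and $\theta$ are unknown.

\begin{assumption}[Shape of the cost]\label{asJ}
\textit{$J\in C^2(\mathbb R^n;\mathbb R)$, $\nabla J(0)=0$, and $\mu I\preceq\nabla^2J\preceq LI$ for some $0<\mu\le L$.}
\end{assumption}
\begin{assumption}[Motion of the minimizer]\label{asT}
\textit{$\theta\in C^2([0,\infty);\mathbb R^n)$, $\|\dot\theta\|\le M_1$, and $\|\ddot\theta\|\le M_2$ for some $M_1,M_2>0$.}
\end{assumption}

Both assumptions are in force throughout. Put $\xi=x-\theta$ and $g=\nabla J(\xi)$. The three reference systems of~\cite{GE26} share the equation $\dot x_i=-\alpha_ig_i/\rho_i$, $i=1,\dots,n$, and differ in the denominator. Classical RMSProp uses
\begin{equation}\label{S1}
\rho_i=\sqrt{v_i+\epsilon},\qquad \dot v_i=-\beta_i(v_i-g_i^2).
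\end{equation}
The modification with an additional state uses
\begin{equation}\label{S2}
\begin{aligned}
\rho_i=\sqrt{v_i+\epsilon},\qquad \dot v_i&=-\beta_i(v_i-\eta_i^2),\\
\dot\eta_i&=-\gamma_i(\eta_i-g_i),
\end{aligned}
\end{equation}
and the one that interchanges filtering and squaring uses
\begin{equation}\label{S3}
\rho_i=\sqrt{v_i^2+\epsilon},\qquad \dot v_i=-\beta_i(v_i-g_i).
\end{equation}
Here $\alpha_i,\beta_i,\gamma_i>0$, and we allow $\epsilon\in[0,1]$.

A state is \emph{admissible} if $\rho_i>0$ and $\rho_i^2\ge\epsilon/2$ for all $i$. For $\epsilon>0$, this includes all states with $v_i\ge0$. We consider only admissible initial states. The corresponding solutions exist for all future times and remain admissible (see the Appendix). Let $N=\|\xi\|+\|\rho\|$ for systems~\eqref{S1} and~\eqref{S3}, and $N=\|\xi\|+\|\rho\|+\|\eta\|$ for system~\eqref{S2}.

\begin{definition}\label{def}
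\textit{A system} tracks $\theta$ locally \textit{if there exist $R,C_R,C_*,\nu>0$ such that, for all $\epsilon\in[0,1]$ and $t_0\ge0$, every solution with $N(t_0)\le R$ satisfies}
\begin{equation}\label{track}
N(t)\le C_Re^{-\nu(t-t_0)}+C_*\sqrt\epsilon,\qquad t\ge t_0 .
\end{equation}
\textit{It} tracks $\theta$ globally \textit{if this holds for every $R>0$, with $C_*$ and $\nu$ independent of $R$.}
\end{definition}

For $\epsilon=0$, estimate~\eqref{track} means exponential convergence to the moving minimizer. Define the magnitude of the mean velocity and the root-mean-square speed by
$$
m_i=\max\{\langle\dot\theta_i\rangle,\langle-\dot\theta_i\rangle\},\qquad
\sigma_i=\langle\dot\theta_i^2\rangle^{1/2}.
$$
Then $m_i\le\sigma_i$, and $m_i=0$ whenever $\theta_i$ is bounded. With respect to boundedness of the error, systems~\eqref{S1} and~\eqref{S3} behave alike.

\begin{theorem}\label{thm_bdd}
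\textit{Consider system~\eqref{S1} or~\eqref{S3}.
\begin{enumerate}
\item[i)] Let $m_i<\alpha_i$ for all $i$. Then there is an $R_0$, and for each $R>0$ there are $C_R,T_R$, all independent of $\epsilon$ and $t_0$, such that $N(t_0)\le R$ implies $N(t)\le C_R$ for $t\ge t_0$ and $N(t)\le R_0$ for $t\ge t_0+T_R$.
\item[ii)] Let $m_i\ge\alpha_i$ for some $i$, and let $\epsilon>0$. Then $\xi$ is unbounded along every solution.
\end{enumerate}}
\end{theorem}

\section{Speed limits}\label{sec_main}

We use the normalized quantities
$$
p_i=\frac{\dot x_i}{\alpha_i}=-\frac{g_i}{\rho_i},\qquad
a_i=\frac{\dot\theta_i}{\alpha_i},\qquad
\chi_i=\frac{\epsilon}{\rho_i^2}.
$$
Admissibility gives $0\le\chi_i\le2$ and $\rho_i\chi_i\le\sqrt{2\epsilon}$.

\subsection{Speed limit of system~\eqref{S1}}

\paragraph{Main idea}
Substituting $g_i=-\rho_ip_i$ into the filter eliminates the cost:
\begin{equation}\label{kin1}
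\dot\rho_i=\tfrac{\beta_i}{2}\,(p_i^2-1+\chi_i)\,\rho_i .
\end{equation}
Thus the gain $\alpha_i/\rho_i$ is driven by the path of $x_i$ alone. If $\dot x$ is close to $\dot\theta$, the gain grows when $\langle a_i^2\rangle<1$ and collapses when $\langle a_i^2\rangle>1$. To close this loop, one has to show that large gains make $\dot x$ close to $\dot\theta$ in mean square, although the coordinates are coupled and the ratios of the gains are not controlled. This is done with a weighted energy of the velocity error.

\paragraph{Tracking criterion}
Put
$$
\Delta=\max_i\ \sigma_i(\sigma_i-\alpha_i)/M_2 .
$$

\begin{theorem}\label{thm1}
\textit{System~\eqref{S1} has the following properties.
\begin{enumerate}
\item[i)] It tracks $\theta$ locally if and only if $\sigma_i<\alpha_i$ for all $i$.
\item[ii)] If $\epsilon>0$, then $\limsup_{t\to\infty}\|\xi(t)\|\ge\Delta$ along every solution.
\item[iii)] It tracks $\theta$ globally if each $a_i^2$ satisfies~\eqref{burst} with constants $\lambda_i,b_i$ such that
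\begin{equation}\label{margin}
\lambda_i+(\beta_ib_i/4)^2<1 .
\end{equation}
It also tracks $\theta$ globally if $\nabla^2J$ is constant and diagonal and $\sigma_i<\alpha_i$ for all $i$.
\item[iv)] Let $n=1$ and $\alpha=1$. There is a $c>0$ such that, for every $\beta\in(0,1]$, global tracking fails for some $J$ and some $2\pi$-periodic $\theta$ with $\sigma^2\le1-c\beta^2$.
\end{enumerate}}
\end{theorem}

The floor $\Delta$ does not depend on $J$, $\beta_i$, or $\epsilon$. By iii), every motion with $\sigma_i<\alpha_i$ is tracked globally once the $\beta_i$ are small enough, and the required size does not depend on $J$. The motions in iv) satisfy~\eqref{burst} for $a^2$ with $\lambda=\sigma^2$ and $b=2\pi$. Hence the quadratic margin in~\eqref{margin} is necessary up to a constant factor.

\subsection{Speed limit of system~\eqref{S2}}

In this case the gain responds to a filtered velocity. With $z_i=-\eta_i/\rho_i$ and $\ell_i=\gamma_i-\beta_i/2$, system~\eqref{S2} gives
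\begin{equation}\label{kin2}
\begin{aligned}
\dot\rho_i&=\tfrac{\beta_i}2\,(z_i^2-1+\chi_i)\,\rho_i,\\
\dot z_i&=-\ell_iz_i-\tfrac{\beta_i}2(z_i^3+\chi_iz_i)+\gamma_ip_i .
\end{aligned}
\end{equation}
We therefore associate with $\theta$ the cubic filter
\begin{equation}\label{cubic}
\dot r_i=-\ell_ir_i-\tfrac{\beta_i}2r_i^3+\gamma_ia_i,\qquad r_i(0)=0,
\end{equation}
whose solution is bounded.

\begin{theorem}\label{thm2}
\textit{Let $\beta_i<2\gamma_i$ for all $i$. System~\eqref{S2} tracks $\theta$ locally if and only if $\langle r_i^2\rangle<1$ for all $i$.}
\end{theorem}

\begin{remark}\label{rem2}
This criterion is strictly weaker than that of Theorem~\ref{thm1}\,i). We omit the index $i$. From $r^4\ge2r^2-1$ and $2ra\le r^2+a^2$ we obtain
$$
\tfrac{d}{dt}r^2\le-(\beta+\gamma)r^2+\beta+\gamma a^2,
$$
so $\sigma<\alpha$ implies $\langle r^2\rangle<1$. Next, variation of constants writes $r(t)$ as an integral of $\gamma a$ against an increasing weight with values in $(0,1]$. By the second mean value theorem, $|r|\le\frac\gamma\alpha(\sup\theta-\inf\theta)$. Thus every motion of range less than $\alpha/\gamma$ is tracked locally, whatever its speed.

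Finally, every smooth periodic $r$ with $r(0)=0$ solves~\eqref{cubic} for some $\theta$. A nonnegative $r$ with $\langle r^2\rangle<1$ and large $\langle r^3\rangle$ gives a locally tracked motion with $m/\alpha$ as large as desired. On the other hand, $r=2\sin t$ gives a periodic motion that is not tracked.
\end{remark}

\subsection{Speed limit of system~\eqref{S3}}

Write $\rho_i=(y_i^++y_i^-)/2$ with $y_i^\pm=\rho_i\mp v_i\ge0$. Since $y_i^+y_i^-=\epsilon$, system~\eqref{S3} yields
\begin{equation}\label{kin3}
\dot y_i^\pm=\beta_i(\pm p_i-1)\,y_i^\pm+\beta_i\rho_i\chi_i .
\end{equation}
In contrast to~\eqref{kin1}, the velocity enters linearly. It integrates to a displacement, so the effects of forward and backward motion cancel.

\begin{theorem}\label{thm3}
\textit{For system~\eqref{S3}, the following are equivalent:
\begin{enumerate}
\item[i)] $m_i<\alpha_i$ for all $i$;
\item[ii)] it tracks $\theta$ globally;
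\item[iii)] it tracks $\theta$ locally.
\end{enumerate}
In particular, every bounded $\theta$ is tracked globally, for every choice of $\alpha_i,\beta_i>0$.}
\end{theorem}

Together with Remark~\ref{rem2}, this shows that each modification tracks strictly more motions than classical RMSProp, and that neither modification dominates the other.

\begin{remark}
For $\epsilon=0$, equation~\eqref{kin3} integrates to
\begin{equation}\label{gain}
\ln\frac{\rho_i(t)}{\rho_i(t_0)}
=-\beta_i\Big(t-t_0+\varsigma_i\frac{x_i(t)-x_i(t_0)}{\alpha_i}\Big),
\end{equation}
where $\varsigma_i=\sign v_i(t_0)$. Along bounded paths, the autonomous algorithm~\eqref{S3} thus generates an exponentially growing gain of the kind prescribed in~\cite{YDK24}. Its vector field is singular at $v=0$, which is why exact tracking does not contradict~\cite{BVS24}. For $\epsilon>0$, the constant $C_*$ obtained in our proof grows exponentially with the size of the excursions of $\theta_i$ relative to $\alpha_i/\beta_i$.
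\end{remark}

\subsection{Consequences for the extremum seeking systems}

Fix $\epsilon\in(0,1]$. Let $q=(\xi,v)$ or $q=(\xi,v,\eta)$, let $\Theta=(\theta,0)$, and write a reference system as $\dot q=f(q)-\dot\Theta$. The ESC laws in~\cite[eqs.~(11)--(13)]{GE26} depend on their position variable $\bar x$ only through the measured cost. In error coordinates, they have the form
\begin{equation}\label{ES}
\dot{\bar q}=f_0(\bar q)+\sum_l\omega^{k_l}f_l(\bar q)u_l(\omega t)-\dot\Theta ,
\end{equation}
with a finite sum, $k_l\in\{1/2,2/3\}$, and continuous $2\pi$-periodic dithers $u_l$. Put $T_\omega=2\pi/\omega$.

\begin{assumption}[Lie bracket approximation]\label{asES}
\textit{The fields $f_0,f_l$ are locally Lipschitz on the set where all $\rho_i>0$. For $\dot\theta\equiv0$, uniformly for $\bar q(0)$ in compact subsets of this set,}
$$
\bar q(T_\omega)=\bar q(0)+T_\omega f(\bar q(0))+o(T_\omega)\quad\text{as }\omega\to\infty .
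$$
\end{assumption}

This hypothesis concerns only the static problem. It is the Chen--Fliess expansion on which Theorems~2--4 of~\cite{GE26} rest, for sufficiently smooth data and non-resonant frequencies.

\begin{theorem}\label{thmES}
\textit{Let Assumption~\ref{asES} hold, and consider solutions of~\eqref{ES} starting at $t=0$ from admissible states with $N\le R$.
\begin{enumerate}
\item[i)] Suppose that the reference system tracks $\theta$ globally, or tracks it locally with radius $R\ge3C_*\sqrt\epsilon$. Then there is an $\omega_0(\epsilon,R)$ such that, for $\omega>\omega_0$,
$$\limsup_{t\to\infty}\|\bar x(t)-\theta(t)\|\le3C_*\sqrt\epsilon .$$
\item[ii)] Suppose that the reference system is~\eqref{S1}, that $m_i<\alpha_i$ for all $i$, and that $\Delta>0$. Then there is an $\omega_0(\epsilon,R)$ such that, for $\omega>\omega_0$,
$$\Delta/2\le\limsup_{t\to\infty}\|\bar x(t)-\theta(t)\|\le R_0+1 .$$
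\end{enumerate}}
\end{theorem}

For a bounded motion with $\sigma_i>\alpha_i$, the first-order scheme based on~\eqref{S3} can therefore reach any prescribed accuracy by choosing $\epsilon$ small and then $\omega$ large. The same procedure leaves an error of at least $\Delta/2$ in the second-order scheme based on~\eqref{S1}.

\section{Examples}\label{sec_ex}

\subsection{Constant velocity}
If $\dot\theta$ is constant, all three criteria reduce to $|a_i|<1$. All three systems then have a steady state with
$$
g_i=-a_i\sqrt{\epsilon/(1-a_i^2)} .
$$
This agrees with the quasi-steady comparison in~\cite{GE26}. It also shows that the order $\sqrt\epsilon$ in~\eqref{track} cannot be improved.

\subsection{Harmonic motion}
Let $n=1$, $J(\xi)=\xi^2$, and $\theta=A\sin\Omega t$, so that $m=0$ and $\sigma=A\Omega/\sqrt2$. System~\eqref{S1} tracks $\theta$ globally if and only if the peak speed $A\Omega$ is less than $\sqrt2\,\alpha$. Its error floor is
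$$
\Delta=\frac A2-\frac{\alpha}{\sqrt2\,\Omega}.
$$
System~\eqref{S2} with $\beta<2\gamma$ tracks $\theta$ locally at every frequency if $2A<\alpha/\gamma$. System~\eqref{S3} tracks it globally for all $A$ and $\Omega$.

Take $\alpha=\beta=1$ and $\epsilon=10^{-6}$, as in~\cite{GE26}, and let $A=1$, $\Omega=10$, $|x(0)|\le1$. Then $\limsup|\xi|>0.42$ for system~\eqref{S1}. For system~\eqref{S3}, the interval $|x|\le1$ is invariant, and $u=\arsinh(v/\sqrt\epsilon)$ satisfies $\frac d{dt}(u+x)=-\tanh u$. Hence $\limsup|u+x|\le1$ and $\limsup\rho\le10^{-3}\cosh2$. The equation $\dot\xi=-2\xi/\rho-\dot\theta$ now gives $\limsup|\xi|<0.019$.

\section{Conclusions}\label{sec_con}

We have obtained exact tracking criteria for the three RMSProp-type systems of~\cite{GE26}. The criteria coincide for constant velocities and differ for oscillating ones. The order in which an algorithm squares and averages the gradient reappears as the order in which its speed limit squares and averages the velocity. The modifications are thus preferable when fast motion of the optimum should be followed. Classical RMSProp is preferable when such motion is a disturbance, since for $\epsilon>0$ it keeps the root-mean-square speed of $x_i$ below $\alpha_i$ as long as the error is bounded.

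The analysis covers noise-free translations of a strongly convex cost. For system~\eqref{S2}, global tracking and the case $\beta_i\ge2\gamma_i$ remain open. We have also not estimated how the frequency $\omega_0$ depends on $\epsilon$.

\section*{Appendix A. Auxiliary results}

The reference systems involve only $\nabla J$, so we normalize $J(0)=0$ in their analysis. The letters $C,c,\nu$ denote positive constants that may change from line to line. Unless stated otherwise, they do not depend on $\epsilon$, $t_0$, $R$, or the solution.

Along all three systems,
\begin{equation}\label{Jdot}
\dot J=-\sum_i\frac{\alpha_ig_i^2}{\rho_i}-g^\top\dot\theta
=-\sum_i\alpha_i\rho_ip_i(p_i-a_i).
\end{equation}
Since $2\mu J\le\|g\|^2\le2LJ$, the locally Lipschitz function $w=\sqrt{J(\xi)}$ satisfies, almost everywhere,
\begin{equation}\label{wdot}
\dot w\le-c_1w/\|\rho\|+c_2
\end{equation}
with constants $c_1,c_2>0$. Hence $\xi$, and then $v$ and $\eta$, are bounded on bounded time intervals. In~\eqref{S1} and~\eqref{S2}, the inequality $\dot v_i\ge-\beta_iv_i$ preserves admissibility. In~\eqref{S3}, every state is admissible if $\epsilon>0$, while for $\epsilon=0$ formula~\eqref{gain} prevents $\rho_i$ from reaching zero in finite time. Thus solutions exist for all $t\ge t_0$.

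We repeatedly use the following consequence of variation of constants. Let $y\ge0$ and $\dot y\le k(f-1)y+C\sqrt\epsilon$ on an interval starting at $t_1$, where $k>0$ and $f$ satisfies~\eqref{burst} there with $\lambda<1$. Then
\begin{equation}\label{lin}
y(t)\le e^{kb}\Big(y(t_1)e^{-k(1-\lambda)(t-t_1)}+\frac{C\sqrt\epsilon}{k(1-\lambda)}\Big).
\end{equation}

\begin{lemma}\label{lem1}
\textit{Let $h_\nu(t)=e^{-\nu(t-t_1)}+\sqrt\epsilon$. For all three systems and $t\ge t_1$:
\begin{enumerate}
\item[a)] $\|\xi(t)\|\le C\big(\|\xi(t_1)\|+\sup_{[t_1,t]}\|\rho\|\big)$;
\item[b)] if $N(t_1)\le C_0$ and $\|\rho\|\le C_0h_{\nu_0}$ on $[t_1,\infty)$, then $N\le Ch_\nu$ there, with $C,\nu$ depending also on $C_0,\nu_0$.
\end{enumerate}}
\end{lemma}
\begin{proof}
Part a) follows from~\eqref{wdot}, since $w$ is comparable to $\|\xi\|$. For b), let $\nu\le\min\{\nu_0,c_1/(2C_0)\}$ and $B\ge\max\{w(t_1),2C_0c_2/c_1\}$. Then $\dot w\le-c_1w/(C_0h_\nu)+c_2$, whereas
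$$
\tfrac d{dt}(Bh_\nu)\ge-\nu B\ge-c_1B/C_0+c_2 .
$$
By comparison, $w\le Bh_\nu$. For system~\eqref{S2}, we take in addition $\nu<\min_i\gamma_i$ and estimate $\eta$ from its linear equation.
\end{proof}

The next lemma bounds the displacement by the dissipated energy, regardless of the gains. Estimates of this kind are known for products of orthogonal projections~\cite{KKM09}.

\begin{lemma}\label{lem2}
\textit{Let $K=16\sqrt n\,L/\mu$, $T>0$, and $D=-\int_s^{s+T}g^\top\dot x\,d\tau$. For $t\in[s,s+T]$,}
$$
\|\xi(t)-\xi(s)\|\le K^{n+1}\big(\sqrt{D/\mu}+M_1T\big).
$$
\end{lemma}
\begin{proof}
Since $g_i\dot x_i\le0$, we have $D=\sum_i\int_s^{s+T}|g_i\dot x_i|\,d\tau$. Put $g^0=g(s)$ and $d_0=\sqrt{D/\mu}+M_1T$. One of the $n+1$ disjoint intervals $(K^jd_0,K^{j+1}d_0]$, $0\le j\le n$, contains none of the $n$ numbers $|g_i^0|/(2L)$. Denote it by $(d,Kd]$. Suppose that there is a first time $t\in[s,s+T]$ with $\|\xi(t)-\xi(s)\|=Kd$, and let $X=x(t)-x(s)$. Then $\|X\|\le(K+1)d$.

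If $|g_i^0|>2LKd$, then $|g_i^0|\le2|g_i|$ on $[s,t]$. These indices contribute at most $2D$ to $\sum_i|g_i^0X_i|$. The remaining indices satisfy $|g_i^0|\le2Ld$ and contribute at most $2\sqrt nL(K+1)d^2$. By strong convexity,
$$
\begin{aligned}
\tfrac\mu2K^2d^2&\le J(\xi(t))-J(\xi(s))-g^{0\top}(\xi(t)-\xi(s))\\
&=\int_s^tg^\top\dot x\,d\tau-g^{0\top}X-\int_s^t(g-g^0)^\top\dot\theta\,d\tau\\
&\le2\mu d^2+2\sqrt nL(K+1)d^2+LKd^2\\
&\le7\sqrt nLKd^2 .
\end{aligned}
$$
The left-hand side equals $8\sqrt nLKd^2$, a contradiction.
\end{proof}

\section*{Appendix B. Proof of Theorem~\ref{thm_bdd}}

\emph{Step 1. Dissipation inequality.}
As in~\cite{DHSE26}, we combine the cost with the size of the filter states. Let
$$
S=\sum_i\frac{\alpha_i}{\beta_i}\rho_i,\quad V=J+S,\quad G=\sum_i\alpha_i\rho_i(p_i^2+1).
$$
Since $\pm p-1\le(p^2-1)/2$, both~\eqref{kin1} and~\eqref{kin3} imply $\dot\rho_i\le\frac{\beta_i}2(p_i^2-1)\rho_i+C$. With~\eqref{Jdot}, this gives
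\begin{equation}\label{Vdot}
\dot V\le-G/2-g^\top\dot\theta+C .
\end{equation}
For both systems we also have
$$
G\ge2\sum_i\alpha_i|g_i|,\quad G\ge-g^\top\dot x,\quad \max\{S,-\dot S\}\le CG .
$$

\emph{Step 2. Proof of i).}
Choose $\delta\in(0,1/2)$ and $T>0$ such that $|\theta_i(s+T)-\theta_i(s)|\le(1-2\delta)\alpha_iT$ for all $s$ and $i$. Let $\Gamma=\int_s^{s+T}G\,d\tau$. The bounds on $S$ and $-\dot S$ give $S(s)\le C\Gamma$. Lemma~\ref{lem2} gives $\|g(t)-g(s)\|\le C(\sqrt\Gamma+1)$ on $[s,s+T]$. We insert
$$
G/2\ge\delta G/2+(1-\delta)\sum_i\alpha_i|g_i|
$$
into~\eqref{Vdot}, integrate, and replace $g(t)$ by $g(s)$:
$$
\begin{aligned}
&V(s+T)-V(s)\\
&\quad\le-\tfrac\delta2\Gamma-\delta T\sum_i\alpha_i|g_i(s)|+C(\sqrt\Gamma+1)\\
&\quad\le-c\big(S(s)+\sqrt{J(\xi(s))}\big)+C\le-c\sqrt{V(s)}+C .
\end{aligned}
$$
Hence $V(s+T)\le\max\{V(s)-1,V_0\}$ for a constant $V_0$. Within each interval of length $T$, inequality~\eqref{Vdot} gives $\dot V\le C(\sqrt V+1)$. These two estimates prove i).

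\emph{Step 3. Proof of ii).}
Let $\epsilon>0$ and let $\xi$ be bounded. Then $v$, $p$, and $\ln\rho_i$ are bounded, and there is a $\kappa\in(0,1]$ with $\chi_i\ge\kappa$ for all large $t$. For any such $\kappa$, integrating $\frac d{dt}\ln\rho_i$ in~\eqref{kin1} gives, for system~\eqref{S1},
\begin{equation}\label{rms}
\langle p_i^2\rangle\le1-\kappa .
\end{equation}
For system~\eqref{S3}, we integrate
$$
\tfrac d{dt}\arsinh(v_i/\sqrt\epsilon)=-\beta_i(p_i+v_i/\rho_i)
$$
and use $|v_i|/\rho_i=\sqrt{1-\chi_i}$. In both cases, $\langle\pm p_i\rangle\le\sqrt{1-\kappa}$. Since $\xi$ is bounded, $\langle\pm a_i\rangle=\langle\pm p_i\rangle$. Thus $m_i<\alpha_i$ for all $i$. \hfill$\blacksquare$

\section*{Appendix C. Proof of Theorem~\ref{thm1}}

\emph{Step 1. Error floor and necessity in i).}
Let $Q$ and $P$ be the root-mean-square values of $\dot\theta_i$ and $\dot x_i$ on $[s,s+T]$. Writing $\dot\theta_i^2=\dot\theta_i\dot x_i-\dot\theta_i\dot\xi_i$ and integrating the last term by parts, we get
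\begin{equation}\label{key}
Q^2\le QP+\Big(M_2+\frac{2M_1}T\Big)\sup_{[s,s+T]}|\xi_i| .
\end{equation}
Statement ii) is trivial if $\xi$ is unbounded. Otherwise, by~\eqref{late}, we choose intervals with $s,T\to\infty$ and $Q\to\sigma_i$. Then~\eqref{rms} yields
\begin{equation}\label{floor}
\sigma_i^2\le\sigma_i\alpha_i\sqrt{1-\kappa}+M_2\limsup_{t\to\infty}|\xi_i(t)|,
\end{equation}
which proves ii).

Suppose now that the system tracks $\theta$ locally. For small $\epsilon>0$, the solution starting from $\xi=v=0$ eventually satisfies $N\le2C_*\sqrt\epsilon$. Hence~\eqref{floor} holds with $\kappa=\min\{1,1/(4C_*^2)\}$. Letting $\epsilon\to0$ gives $\sigma_i\le\alpha_i\sqrt{1-\kappa}<\alpha_i$.

\emph{Step 2. Two energy identities.}
Let
$$
E=\tfrac12\sum_i\alpha_i\rho_i(p_i-a_i)^2,
$$
and recall that $\dot\xi_i=\alpha_i(p_i-a_i)$. From~\eqref{kin1} and~\eqref{Jdot},
\begin{equation}\label{E1}
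\dot V+E=\tfrac12\sum_i\alpha_i\rho_i(a_i^2-1+\chi_i)\le CV .
\end{equation}
Next, $\dot g=\nabla^2J(\xi)\dot\xi$ and $\dot g_i=-\dot\rho_ip_i-\rho_i\dot p_i$. In the sum $\dot E+\dot\xi^\top\dot g$, the terms containing $\dot p_i$ cancel, so
$$
\dot E+\dot\xi^\top\nabla^2J\,\dot\xi
=-\sum_i\Big(\frac{\alpha_i}2\dot\rho_i(p_i^2-a_i^2)+\rho_i\dot\xi_i\dot a_i\Big).
$$
The product $(p_i^2-1+\chi_i)(p_i^2-a_i^2)$ is bounded below by $-(a_i^2-1+\chi_i)^2/4\ge-C$. Therefore, by~\eqref{kin1},
\begin{equation}\label{E2}
\dot E+\mu\|\dot\xi\|^2\le C\|\rho\|\,(1+\|\dot\xi\|).
\end{equation}

\emph{Step 3. Sufficiency in i).}
Let $\sigma_i<\alpha_i$ for all $i$, so that every $a_i^2$ satisfies~\eqref{burst} with some $\lambda<1$. Let $N(t_0)\le R\le\delta\le1$, where $\delta$ and then $R$ will be chosen small. Admissibility gives $\sqrt\epsilon\le\sqrt2R$. By~\eqref{E1}, $V\le CR$ on $[t_0,t_0+1]$, and $E(t_1)\le CR$ for some $t_1$ in this interval.

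Consider the maximal interval starting at $t_1$ on which $\|\rho\|\le\delta$. There $E\le C\delta\|\dot\xi\|^2$. For small $\delta$, inequality~\eqref{E2} thus implies
$$
\dot E+E+\tfrac\mu2\|\dot\xi\|^2\le C\delta,
$$
with $C$ independent of $\delta$. It follows that $E\le C\delta$ and $\int_s^t\|\dot\xi\|^2d\tau\le C\delta(1+t-s)$. Since $p_i=a_i+\dot\xi_i/\alpha_i$, the Cauchy--Schwarz inequality gives
$$
\int_s^tp_i^2\,d\tau\le(\lambda+C\sqrt\delta)(t-s)+C .
$$
Fix $\delta$ with $\lambda+C\sqrt\delta<1$. Applying~\eqref{lin} to~\eqref{kin1}, we obtain
$$
\|\rho(t)\|\le C\big(Re^{-\nu(t-t_1)}+\sqrt\epsilon\big)\le CR .
$$
For small $R$, the right-hand side is less than $\delta$, so the interval is $[t_1,\infty)$. Lemma~\ref{lem1}\,b) yields~\eqref{track}.

\emph{Step 4. Global tracking under~\eqref{margin}.}
In both cases of iii), we have $m_i\le\sigma_i<\alpha_i$. By Theorem~\ref{thm_bdd}, it suffices to consider $t\ge t_1=t_0+T_R$, where $N\le R_0$.

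We introduce time-varying weights into $V$, in the spirit of strictification~\cite{MM09}. Omitting the index $i$, put $k=\beta b/4<1$ and
$$
B(t)=\sup_{t'\ge t}\int_t^{t'}(a^2-\lambda)\,d\tau,\quad
y=\sqrt{(1+k)^2-\beta B}.
$$
The function $B$ is Lipschitz, $0\le B\le b$, and $\dot B\le\lambda-a^2$ almost everywhere. Hence $|y-1|\le k$ and $-\dot y\le\beta(\lambda-a^2)/(2y)$. Define
$$
W=J+\sum_i\frac{\alpha_i}{\beta_i}(2-y_i)\rho_i .
$$
Using~\eqref{kin1} and~\eqref{Jdot} and completing the square, we find
$$
\dot W\le-\sum_i\frac{\alpha_i\rho_i}{2y_i}\big[(y_ip_i-a_i)^2+d_i\big]+C\sqrt\epsilon,
$$
where $d_i=y_i(2-y_i)-\lambda_i\ge1-k_i^2-\lambda_i>0$. Each bracket is at least $c(1+|p_i|)$. Since $N\le R_0$, it follows that
$$
\dot W\le-c(\|\rho\|+\|g\|)+C\sqrt\epsilon\le-cW+C\sqrt\epsilon .
$$
Thus $\|\rho\|\le CW\le Ch_\nu$, and Lemma~\ref{lem1}\,b) applies.

\emph{Step 5. Global tracking for diagonal quadratic costs.}
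Let $g_i=H_i\xi_i$ and $U_i=\rho_i(p_i^2+1)/2$. From $\frac d{dt}(\rho_ip_i)=-H_i\alpha_i(p_i-a_i)$ we get
$$
\begin{aligned}
\dot U_i&=-H_i\alpha_ip_i(p_i-a_i)-\tfrac12\dot\rho_i(p_i^2-1)\\
&\le\tfrac12H_i\alpha_i(a_i^2-p_i^2)+C\sqrt\epsilon ,
\end{aligned}
$$
because $\dot\rho_i(p_i^2-1)\ge-\beta_i\rho_i\chi_i^2/8$ by~\eqref{kin1}. By~\eqref{Vdot}, $\int_t^{t+1}U_i\,d\tau\le C$ for $t\ge t_1$. Since $\dot U_i\le C$, we conclude that $U_i\le C$ for $t\ge t_1+1$. For $t\ge s\ge t_1+1$, this gives
$$
\int_s^tp_i^2\,d\tau\le\int_s^ta_i^2\,d\tau+C\sqrt\epsilon\,(t-s)+C .
$$
For $\epsilon$ below some $\epsilon_0>0$, estimate~\eqref{lin} and Lemma~\ref{lem1}\,b) yield~\eqref{track}. For $\epsilon\ge\epsilon_0$, it follows from $N\le R_0\le C\sqrt\epsilon$.

\emph{Step 6. Proof of iv).}
We prescribe a periodic solution with $\epsilon=0$ and recover $J$ and $\theta$ from it. The function
$$
p(t)=-\sqrt{8/5}\,\big(\cos t+\tfrac12\cos2t\big)
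$$
has mean zero, mean square one, and maximum $\sqrt{9/10}<1$. Put
$$
\rho(t)=\exp\Big(\frac\beta2\int_0^t(p^2-1)\,d\tau\Big),\qquad g=-\rho p .
$$
Both functions are $2\pi$-periodic, and $v=\rho^2$ solves $\dot v=-\beta(v-g^2)$.

Let $\psi$ be smooth, bounded, positive on $(-\infty,0)$, and zero on $[0,\infty)$. For $\iota\ge0$, define
$$
\Psi(y)=\int_0^y(\psi(\zeta)+\iota)\,d\zeta,\quad
\Phi(y)=\int_0^y\zeta\,\Psi'(\zeta)\,d\zeta .
$$
Since $p\frac d{dt}\Psi(g)=-\rho^{-1}\frac d{dt}\Phi(g)$, integration by parts gives
$$
\big\langle p\,\tfrac d{dt}\Psi(g)\big\rangle=\tfrac\beta2I,\qquad
I=\big\langle\Phi(g)(1-p^2)/\rho\big\rangle .
$$
For $\iota=0$, the function $\Phi(g)$ is positive where $p>0$ and zero elsewhere. As $p^2<1$ wherever $p>0$, we have $I>0$ for every $\beta\in[0,1]$. By compactness, we can fix $\iota>0$ such that $I\ge c_0>0$ for all these $\beta$.

For $k>0$, define $J$ by $J'(\xi)=\Psi^{-1}(\xi/k)$, and put
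$$
x=\int_0^tp\,d\tau,\qquad \xi=k\Psi(g),\qquad \theta=x-\xi .
$$
Assumptions~\ref{asJ} and~\ref{asT} hold, $\theta$ is $2\pi$-periodic, and $(x,v)$ solves system~\eqref{S1} with a nonzero periodic error. Thus global tracking fails. Finally,
$$
\sigma^2=\big\langle(p-\dot\xi)^2\big\rangle\le1-c_0\beta k+C_1k^2,
$$
with $C_1$ independent of $\beta\in(0,1]$. The choice $k=c_0\beta/(2C_1)$ completes the proof. \hfill$\blacksquare$

\section*{Appendix D. Proof of Theorem~\ref{thm2}}

\emph{Step 1. Comparison with the cubic filter.}
Suppose that $\|\xi\|\le C_0$ on $[t_0,t_2]$. In this step, we omit the index $i$ and allow constants to depend on $C_0$. By~\eqref{kin2} and~\eqref{cubic}, the function $d=z-r-\gamma\xi/\alpha$ satisfies
$$
\dot d=-A\,(d+\gamma\xi/\alpha)-\tfrac\beta2\chi r,
$$
where
$$
A=\ell+\tfrac\beta2(z^2+zr+r^2+\chi)\ge\ell+\tfrac\beta8(z-r)^2
$$
and $\ell>0$. Thus $\frac d{dt}|d|\le-c|d|^3$ whenever $|d|$ exceeds a constant. Consequently, $|d|\le C$ on $[t_0+1,t_2]$, whatever the value of $d(t_0)$. On this interval, $z$ and $A$ are bounded, so
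$$
\begin{aligned}
\tfrac d{dt}|d|&\le-\ell|d|+C(|\xi|+\chi),\\
|z^2-r^2|&\le C(|d|+|\xi|).
\end{aligned}
$$
Integrating these inequalities and using~\eqref{kin2}, we obtain, for $t_0+1\le s\le t\le t_2$,
\begin{equation}\label{cmp}
\begin{aligned}
\Big|\frac2\beta\ln\frac{\rho(t)}{\rho(s)}&-\int_s^t(r^2-1)\,d\tau\Big|\\
&\le C+C\int_s^t(|\xi|+\chi)\,d\tau .
\end{aligned}
\end{equation}

\emph{Step 2. Sufficiency.}
Let $N(t_0)\le R$, so that $\sqrt\epsilon\le\sqrt2R$, and put $Y(t)=\sup_{[t_0,t]}\|\eta\|$. The $v$-equation gives $\|\rho\|\le C(R+Y)$, and Lemma~\ref{lem1}\,a) gives $\|g\|\le C(R+Y)$. By the $\eta$-equation and Gronwall's inequality, $N\le CR$ on $[t_0,t_0+1]$.

Let $C$ be the constant in~\eqref{cmp} for $C_0=1$, and fix $\delta\in(0,1]$ with $\langle r_i^2\rangle+2C\delta<1$ for all $i$. Consider the maximal interval starting at $t_0$ on which $\|\xi\|\le\delta$. On any subinterval $[s,t]$ with $s\ge t_0+1$ and $\chi_i\le\delta$, estimate~\eqref{cmp} gives $\rho_i(t)\le C\rho_i(s)e^{-\nu(t-s)}$. At times when $\chi_i\ge\delta$, we have $\rho_i\le\sqrt{\epsilon/\delta}$. Taking for $s$ the last such time in $[t_0+1,t]$, or $s=t_0+1$ if there is none, we get
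$$
\|\rho(t)\|\le C\big(Re^{-\nu(t-t_0)}+\sqrt\epsilon\big)\le CR .
$$
By Lemma~\ref{lem1}\,a), $\|\xi\|\le CR<\delta$ for small $R$. The interval is therefore unbounded, and Lemma~\ref{lem1}\,b) yields~\eqref{track}.

\emph{Step 3. Necessity.}
Assume local tracking with radius $R$. Take $\epsilon=0$ and start at any $t_0$ from $\xi=\eta=0$, $\rho_i=R/n$. Then $N(t)\le C_Re^{-\nu(t-t_0)}$ and $\rho_i(t_0+1)\ge e^{-\beta_i/2}R/n$. Estimate~\eqref{cmp} gives
$$
\int_{t_0+1}^t(r_i^2-1)\,d\tau\le C'-\frac{2\nu}{\beta_i}(t-t_0),
$$
with $C'$ independent of $t_0$ and $t$. Hence $\langle r_i^2\rangle<1$. \hfill$\blacksquare$

\section*{Appendix E. Proof of Theorem~\ref{thm3}}

Clearly, ii) implies iii). Local tracking provides a solution with bounded error for small $\epsilon>0$, so iii) implies i) by Theorem~\ref{thm_bdd}\,ii).

Assume i). Then $\pm a_i$ satisfy~\eqref{burst} with some $\lambda<1$. By Theorem~\ref{thm_bdd}\,i), $N\le R_0$ for $t\ge t_1=t_0+T_R$. Hence, for $t\ge s\ge t_1$,
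$$
\pm\int_s^tp_i\,d\tau\le\lambda(t-s)+b+2R_0/\alpha_i .
$$
Applying~\eqref{lin} to~\eqref{kin3} gives $y_i^\pm\le Ch_\nu$, and so $\|\rho\|\le Ch_\nu$, with $C$ and $\nu$ independent of $R$. Lemma~\ref{lem1}\,b) and the bound $N\le C_R$ on $[t_0,t_1]$ prove ii). \hfill$\blacksquare$

\section*{Appendix F. Proof of Theorem~\ref{thmES}}

We use the restarting argument of~\cite{MA00,DSEJ13}. Constants may now depend on $\epsilon$ and $R$. The set $\mathcal K_R$ of admissible states with $N\le R$ is compact. In both cases of the theorem, all reference solutions starting in $\mathcal K_R$ stay in a fixed set $\mathcal K_{R'}$.

\emph{Step 1. Closeness on finite intervals.}
Near $\mathcal K_{R'}$, the right-hand side of~\eqref{ES} is bounded and Lipschitz with constants $O(\omega^{2/3})$. Solutions therefore move by $O(\omega^{-1/3})$ during one period. Consider a period starting at a multiple of $T_\omega$, and let $\hat q$ solve~\eqref{ES} without the term $\dot\Theta$, from the same initial state. Gronwall's inequality gives $\bar q-\hat q=O(T_\omega)$. At the end of the period, we thus have
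$$
\bar q-\hat q=-\int\dot\Theta\,d\tau+O(\omega^{2/3}T_\omega^2).
$$
By Assumption~\ref{asES}, the period maps of~\eqref{ES} and of the reference system differ by $o(T_\omega)$, uniformly in time. The latter map has Lipschitz constant $1+O(T_\omega)$. By the discrete Gronwall inequality, solutions of the two systems starting from the same point of $\mathcal K_R$ differ by $o(1)$ on intervals of bounded length. This holds uniformly in that point and in the initial time $jT_\omega$.

\emph{Step 2. Upper bounds.}
Put $(R_1,R_2)=(2C_*\sqrt\epsilon,3C_*\sqrt\epsilon)$ in case i), and $(R_1,R_2)=(R_0,R_0+1)$ in case ii). Enlarging $R$ in the global cases, we may assume $R\ge R_2$. Choose $T>0$ such that reference solutions from $\mathcal K_R$ satisfy $N\le R_1$ once the time $T$ has elapsed. For~\eqref{S1} and~\eqref{S2}, they then also satisfy $v_i\ge-\epsilon e^{-\beta_iT}/2$, so all nearby states are admissible.

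Let $t_j=jT'$, where $T'\in[T,T+1]$ is a multiple of $T_\omega$. If $\bar q(t_j)\in\mathcal K_R$, we compare $\bar q$ on $[t_j,t_{j+2}]$ with the reference solution starting from $\bar q(t_j)$. For large $\omega$, Step~1 gives $\bar q\in\mathcal K_{R_2}\subseteq\mathcal K_R$ on $[t_{j+1},t_{j+2}]$. Induction on $j$ proves both upper bounds.

\emph{Step 3. Lower bound in ii).}
Let $i$ attain the maximum in the definition of $\Delta$. By~\eqref{kin1}, every reference solution in $\mathcal K_{R'}$ satisfies $P^2\le\alpha_i^2+C/T$ in~\eqref{key}. We may choose $T$ in Step~2 as large as we wish. By~\eqref{late} and~\eqref{key}, there are then arbitrarily late intervals of length $T$ on which every such solution satisfies $\sup|\xi_i|\ge3\Delta/4$. Each of these intervals lies in some $[t_j,t_{j+2}]$. For large $\omega$, Step~1 gives $\sup|\bar x_i-\theta_i|\ge\Delta/2$ on each of them. \hfill$\blacksquare$

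\end{document}
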